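# The Min-Max Loss of Non-Stationary Online Regression and the Price of Proper Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $T$ rounds of online linear regression in dimension $d$, with bounded inputs and labels, when some sequence of weight vectors starting at zero has loss at most $L$ and total squared drift at most $V$. A weighted last-step algorithm guarantees loss $\inf_{a>1}\{aL+\sqrt{a\,dTV/(a-1)}\}$. We show that this bound, capped at $T$, is essentially the min-max value: once its excess over $L$ is large compared with $d$, that excess is unavoidable up to a factor $1-1/d-o(1)$. It follows that the LASER algorithm of Moroshko and Crammer, suitably tuned, is optimal up to the same factor, and that no algorithm satisfies their $H_\infty$-type prediction bound. We then determine, up to universal constants, the min-max excess loss of *proper* algorithms, which fix a weight vector before seeing the input. In fixed dimension $d\ge2$ and for $V\ge1/T$, their regret is of order $T\min\{1,V^{2/3}\}$, against $T^{2/3}V^{1/3}$ for LASER.

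## 1 Introduction

In online regression a learner sees an input, predicts a number, and is then told the label. When the relation between inputs and labels changes with time, the natural benchmark is a slowly moving sequence of linear functions. Such a sequence is described by its cumulative loss $L$ and its total squared drift $V$. We ask how small a loss the learner can guarantee given these two numbers.

Moroshko and Crammer [15] gave two answers. Their last-step algorithm, LASER, has loss at most $L+O((d^2T^2V)^{1/3})$ plus a logarithmic term. The excess in this bound does not shrink when the data are nearly linear. For that case they proposed a second algorithm, based on the $H_\infty$ filter, with a stated bound of order $L+V$. They proved no lower bounds.

We determine the whole trade-off between loss and drift. The min-max loss is
$$
\min\Big\{T,\ \inf_{a>1}\Big[aL+\sqrt{\tfrac{a}{a-1}\,dTV}\Big]\Big\}.
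$$
This is an upper bound for all values of the parameters. Its excess over $L$ is asymptotically exact when $d$ is large and the excess is large compared with $d$. Below the cap, the excess is $\sqrt{dTV}$ for noiseless data and approaches $3(dTVL/4)^{1/3}$ for noisy data. The result does not require the drift per round to tend to zero. It rules out bounds of order $L+V$, and identifies the term that must be added to them.

We also find that the two algorithms of [15] belong to classes of very different power. Like recursive least squares and the Kalman filter, the $H_\infty$ algorithm is *proper*: it commits to a weight vector before seeing the input. LASER does not. We determine the min-max excess loss of proper algorithms up to universal constants, jointly in $T$, $L$, $V$, $d$ and the norm of the benchmark. The table gives the orders of growth for fixed $d\ge2$, with $TV\to\infty$, $V<T/d$ and no norm bound.

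| | All algorithms | Proper algorithms |
|---|---|---|
| Loss when $L=0$ | $\sqrt{TV}$ | $\min\{T,TV\}$ |
| Regret | $T^{2/3}V^{1/3}$ | $T\min\{1,V^{2/3}\}$ |
| Sublinear regret is possible iff | $V=o(T)$ | $V=o(1)$ |

## 2 Problem Setting

On round $t=1,\dots,T$ the algorithm receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $\hat y_t$, and receives $y_t\in[-1,1]$. Other bounds on inputs and labels follow by rescaling. Its loss is $L_T(\mathrm{alg})=\sum_t(y_t-\hat y_t)^2$. A *comparator* $\mathbf u=(u_1,\dots,u_T)$ has loss and drift
$$
L_T(\mathbf u)=\sum_{t=1}^T(y_t-u_t^\top x_t)^2,\qquad V_T(\mathbf u)=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|^2 .
$$
The regret is $L_T(\mathrm{alg})-L_T(\mathbf u)$. We write $\nu=V/T$, $\|v\|_A^2=v^\top Av$ and $(r)_+=\max\{r,0\}$.

The *min-max loss* is
$$
\mathcal M(T,L,V)=\inf_{\mathrm{alg}}\ \sup\ \mathbb E\,L_T(\mathrm{alg}),
$$
where the supremum is over data sequences that admit a comparator with $u_1=0$, $L_T(\mathbf u)\le L$ and $V_T(\mathbf u)\le V$. Algorithms may be randomized and may know all parameters. The condition $u_1=0$ isolates the cost of drift; Theorem 3 also covers other starting points.

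An algorithm is *proper* if it chooses $w_t\in\mathbb R^d$, of any norm, before seeing $x_t$, and predicts $w_t^\top x_t$. We define $\mathcal M^{\rm pr}(T,L,V,U)$ in the same way for proper algorithms, with the extra condition $\|u_t\|\le U$ for all $t$. This condition is vacuous at $U=\sqrt{TV}$.

Our bounds use the function
$$
F(L,Z)=\inf_{a>1}\Big\{aL+Z\sqrt{a/(a-1)}\Big\},
$$
which is homogeneous of degree one. Since $\sqrt{a/(a-1)}$ lies between the maximum and the sum of $1$ and $(a-1)^{-1/2}$,
$$
\max\{Z,\,3(LZ^2/4)^{1/3}\}\le F(L,Z)-L\le Z+3(LZ^2/4)^{1/3}. \tag{1}
$$

The level curve $F=1$ has an explicit form. For $\theta\in[0,1)$ put
$$
K=1-\theta,\qquad \lambda=\frac{2\theta^2}{1+\theta},\qquad z=\sqrt{\frac{K^3}{1+\theta}} .
$$
As $\theta$ grows, $\lambda$ rises from $0$ to $1$ and $z$ falls from $1$ to $0$. We have
$$
\theta^2\le\lambda,\qquad 1-\lambda=K\,\frac{1+2\theta}{1+\theta}\in\big[K,\tfrac32K\big]. \tag{2}
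$$
For $\theta>0$ and $a=(1+\theta)/(2\theta)$,
$$
a\lambda=\theta,\qquad z\sqrt{a/(a-1)}=K. \tag{3}
$$
The convex function $a\mapsto a\lambda+z\sqrt{a/(a-1)}$ has zero derivative at this point, so $F(\lambda,z)=1$. This also holds at $\theta=0$.

## 3 Algorithm

We give the comparator's loss a weight $a\ge1$ and consider
$$
Q(\mathbf u)=aL_T(\mathbf u)+b\|u_1\|^2+cV_T(\mathbf u).
$$
The Kalman recursion [11] minimizes $Q$. Its minimum grows on round $t$ by $(y_t-w_t^\top x_t)^2/\gamma_t$, in the notation of Fig. 1. The last-step game of Forster [6] therefore has payoff
$$
(y_t-\hat y_t)^2-(y_t-w_t^\top x_t)^2/\gamma_t .
$$
This is concave in $y_t$ when $\gamma_t\le1$, and convex otherwise. The algorithm uses the Kalman prediction in the first case and shrinks it in the second.

> **Parameters:** $a\ge1$ and $0<b\le c$.
>
> **Initialize:** $w_1=0$ and $P_1=b^{-1}I$.
>
> **For** $t=1,\dots,T$:
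> - Receive $x_t$. Set $s_t=x_t^\top P_tx_t$ and $\gamma_t=1/a+s_t$.
> - Predict $\hat y_t=w_t^\top x_t/\max\{1,\gamma_t\}$.
> - Receive $y_t$. Set $w_{t+1}=w_t+P_tx_t\,(y_t-w_t^\top x_t)/\gamma_t$.
> - Set $P_t^+=P_t-P_tx_tx_t^\top P_t/\gamma_t$ and $P_{t+1}=P_t^++c^{-1}I$.
>
> **Figure 1:** The weighted last-step algorithm.

Note that $(P_t^+)^{-1}=P_t^{-1}+ax_tx_t^\top$. For $a=1$ this is the matrix $D_t$ of [15], and the prediction is $x_t^\top D_t^{-1}P_t^{-1}w_t$. So the case $a=1$ is LASER.

We use the following standard property of the recursion.

**Lemma 1.** *For every comparator, $\sum_t(y_t-w_t^\top x_t)^2/\gamma_t\le Q(\mathbf u)$. This remains true if each $w_{t+1}$ is projected, in the norm $\|\cdot\|_{P_{t+1}^{-1}}$, onto a closed convex set containing all the $u_t$.*

The proof is in App. A.1.

## 4 Analysis

We first control the numbers $\gamma_t$ for arbitrary inputs. A bar marks quantities computed from the same inputs with $b$ replaced by $c$.

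**Lemma 2.** *For all $a\ge1$ and $0<b\le c$,*
$$
\sum_t\frac{\bar s_t^2}{\bar\gamma_t}\le\frac{dT}{c},\qquad
\sum_t\Big(1-\frac1{\gamma_t}\Big)_+\le\sum_t\Big(1-\frac1{\bar\gamma_t}\Big)_++d\ln\frac cb .
$$

*Proof.* We have $\operatorname{Tr}\bar P_{t+1}=\operatorname{Tr}\bar P_t-\|\bar P_tx_t\|^2/\bar\gamma_t+d/c$. Also $\|\bar P_tx_t\|\ge\bar s_t$ and $\operatorname{Tr}\bar P_{T+1}\ge d/c=\operatorname{Tr}\bar P_1$. Summing over $t$ gives the first inequality.

The matrix update is monotone, so $P_t\succeq\bar P_t$, $P_t^+\succeq\bar P_t^+$ and $\gamma_t\ge\bar\gamma_t$. Let $\Delta_t=\ln\det P_t-\ln\det\bar P_t\ge0$. In the identity
$$
\det P_{t+1}=\frac{\det P_t}{a\gamma_t}\,\det\big(I+c^{-1}(P_t^+)^{-1}\big)
$$
the last factor is at most its barred version. Hence $\Delta_{t+1}\le\Delta_t-\ln(\gamma_t/\bar\gamma_t)$, and $\sum_t\ln(\gamma_t/\bar\gamma_t)\le\Delta_1=d\ln(c/b)$. The second inequality follows because $(1-1/\gamma)_+$ is a $1$-Lipschitz function of $\ln\gamma$. ∎

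**Theorem 3.** *For $a>1$, $0<b\le c$ and every comparator, the algorithm of Fig. 1 satisfies*
$$
L_T(\mathrm{alg})\le aL_T(\mathbf u)+b\|u_1\|^2+cV_T(\mathbf u)+\frac{a}{a-1}\cdot\frac{dT}{4c}+d\ln\frac cb .
$$

*Proof.* Fix a round and write $p=w_t^\top x_t$. If $\gamma_t\le1$, then $(y_t-\hat y_t)^2\le(y_t-p)^2/\gamma_t$. If $\gamma_t>1$, then
$$
\Big(y_t-\frac p{\gamma_t}\Big)^2-\frac{(y_t-p)^2}{\gamma_t}=\Big(1-\frac1{\gamma_t}\Big)\Big(y_t^2-\frac{p^2}{\gamma_t}\Big)\le1-\frac1{\gamma_t}.
$$
Lemmas 1 and 2 therefore give, for all $a\ge1$,
$$
L_T(\mathrm{alg})\le Q(\mathbf u)+\sum_t\Big(1-\frac1{\bar\gamma_t}\Big)_++d\ln\frac cb. \tag{4}
$$
For $a>1$, apply $s-h\le s^2/(4h)$ with $h=1-1/a$:
$$
\sum_t\Big(1-\frac1{\bar\gamma_t}\Big)_+=\sum_t\frac{(\bar s_t-h)_+}{\bar\gamma_t}\le\frac{a}{a-1}\cdot\frac{dT}{4c}. \tag{5}
$$
∎

Our first main result shows that this bound is tight, including its constant.

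**Theorem 4.** *Let $d\ge2$, $0\le L\le T$ and $V\ge0$. Put $R=\min\{T,F(L,\sqrt{dTV})\}-L$. Then*
$$
\Big(1-\frac1d\Big)R-21\,d^{1/3}R^{2/3}\ \le\ \mathcal M(T,L,V)-L\ \le\ R .
$$

For the upper bound, take $b=c$ in Theorem 3 and optimize over $c$ and $a$, or else always predict zero.

The lower bound is proved in App. A.2. The adversary visits $d-1$ coordinates periodically. Along each, it generates a time series whose unpredictable part is a random sign, and the comparator is a smoothed version of that series. The series itself is unbounded. The adversary uses the last coordinate to subtract its predictable part, which leaves labels equal to $\pm1$.

The theorem gives the min-max regret even when the drift per round is constant.

**Corollary 5.** *Let $d\ge2$ and $0<d\nu<1$. Choose $\theta$ with $z^2=d\nu$, and put $R=T(1-\lambda)$. Against comparators of drift at most $V$, LASER with $c=d\theta/K^2$ and $b<c$ has regret at most*
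$$
R+b\|u_1\|^2+d\ln(c/b).
$$
*Every algorithm has worst-case expected regret at least $(1-1/d)R-21d^{1/3}R^{2/3}$, even with $u_1=0$.*

*Proof.* Let $a=1$ and $K_t=1-1/\bar\gamma_t$. Lemma 2 says that
$$
\sum_t\frac{K_t^2}{1-K_t}\le\frac{dT}c=T\,\frac{K^2}{1-K}.
$$
The function $r^2/(1-r)$ is convex and increasing on $[0,1)$, so $\sum_tK_t\le TK$. Also $cV=T\theta K/(1+\theta)$. The upper bound now follows from (4) and (2). For the lower bound, use Theorem 4 with $L=T\lambda$, where $F(L,\sqrt{dTV})=T$. ∎

Neither $L$ nor $V$ has to be known in advance.

**Corollary 6.** *There is an algorithm, depending only on $T$ and $d$, such that for every comparator*
$$
L_T(\mathrm{alg})\le\min\Big\{T,\,F\big(L_T(\mathbf u),\sqrt{dT\,V_T(\mathbf u)}\big)\Big\}+\tfrac12\|u_1\|^2+O(d\ln(2dT)).
$$

The proof, by aggregation, is in App. A.3.

We make three comparisons with [15]. First, the quantity $R$ in Corollary 5 is at most $3T(d\nu/4)^{1/3}$, and is asymptotic to it as $d\nu\to0$. The drift term of [15, Corollary 8] is larger by a factor $2d^{1/3}$. Second, by (1), the excess loss is at most $\sqrt{dTV}+3(dTVL/4)^{1/3}$. One factor of $T$ under the cube root can thus be replaced by $L$. Third, for large $d$ and long horizons, learning stops at $d\nu=1$. There the min-max loss is $(1-o(1))T$ even on noiseless data.

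## 5 $H_\infty$ Bounds and Proper Algorithms

Corollary 10 of [15] states a bound of the form
$$
L_T(\mathrm{alg})\le aL_T(\mathbf u)+b\|u_1\|^2+cV_T(\mathbf u), \tag{6}
$$
with constants independent of $T$. Its proof bounds the error of the weight vector computed after $y_t$ is seen, whereas the algorithm predicts with the previous vector. The bound fails for the prediction loss. To see this, take $d=1$, $x_t=y_t=0$ for $t<T$, and $x_T=y_T=1$. The algorithm loses $1$. The comparator $u_t=(t-1)/(T-1)$ makes the right side of (6) equal to $c/(T-1)$.

Theorem 3 repairs (6) with a term linear in $T$. Every algorithm needs this term.

**Corollary 7.** *Fix $d\ge2$, $a>1$ and $c\ge c_0:=d\,a(2a-1)/(4(a-1)^2)$. Suppose that for each $T$ some algorithm satisfies*
$$
\mathbb E\,L_T(\mathrm{alg})\le aL_T(\mathbf u)+cV_T(\mathbf u)+G_T
$$
*for all data and all comparators with $u_1=0$. Then*
$$
\liminf_{T\to\infty}\frac{G_T}{T}\ \ge\ \Big(1-\frac3{2d}\Big)^2\frac{a}{a-1}\cdot\frac d{4c}.
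$$

*Proof.* Take $\theta=1/(2a-1)$, so that (3) holds, and let $\kappa=1-3/(2d)$. For $p\in(0,1]$ set $L=pT\lambda$ and $V=p^2Tz^2/d$. Then $F(L,\sqrt{dTV})=pT$ and $R\le\frac32pTK$. By Theorem 4,
$$
G_T\ge pT-R/d-aL-cV-o(T)\ge T\big(\kappa Kp-cz^2p^2/d\big)-o(T).
$$
Choose $p=\kappa Kd/(2cz^2)=\kappa c_0/c\le1$ and use $K^2/z^2=a/(a-1)$. ∎

A bound with $c<c_0$ implies the bound with $c_0$, so $G_T=\Omega(T)$ for every fixed $c$.

The $H_\infty$ algorithm faces a further obstacle, because it is proper. The same is true of NLMS, AROWR, ARCOR and CR-RLS, the other algorithms compared with LASER in [15]. Our second main result covers this whole class. The symbol $\asymp$ denotes equality up to universal constant factors.

**Theorem 8.** *Let $d\ge2$, $T\ge32$, $0\le L\le T/2$ and $1\le U\le\sqrt{TV}$. Put $W=U\sqrt{TV}$. Then*
$$
\mathcal M^{\rm pr}(T,L,V,U)-L\ \asymp\ \min\Big\{T,\ W+\min\big\{\sqrt{LW},\,(dLW^2)^{1/3}\big\}\Big\}.
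$$

*Proof of the upper bound.* We take the best of three proper algorithms. The first uses $w_t=0$ and loses at most $T$.

The second is projected gradient descent, analyzed as in [9]. Write $\delta_t=y_t-w_t^\top x_t$ and $\rho_t=y_t-u_t^\top x_t$. Let $w_1=0$ and $0<\eta<1$, and let $w_{t+1}$ be the Euclidean projection of $w_t+\eta\delta_tx_t$ onto the ball of radius $U$. Then
$$
\|u_t-w_{t+1}\|^2-\|u_t-w_t\|^2\le-2\eta\delta_t(\delta_t-\rho_t)+\eta^2\delta_t^2\le-\eta\Big(\delta_t^2-\frac{\rho_t^2}{1-\eta}\Big).
$$
Replacing $u_t$ by $u_{t+1}$ increases the squared distance to $w_{t+1}$ by at most $4U\|u_{t+1}-u_t\|$. These increases sum to at most $4W$. Hence
$$
L_T(\mathrm{alg})\le\frac{L_T(\mathbf u)}{1-\eta}+\frac{4W}{\eta}. \tag{7}
$$
Optimizing over $\eta$ gives an excess of $4W+4\sqrt{LW}$. This suffices when $L\le d^2W$.

The third runs the recursion of Fig. 1 with $b=c$, projects onto the ball of radius $U$ as in Lemma 1, and predicts $w_t^\top x_t$. Now $|\delta_t|\le2U$, so $\delta_t^2\le\delta_t^2/\gamma_t+4U^2(1-1/\gamma_t)_+$. By Lemma 1 and (5),
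$$
L_T(\mathrm{alg})\le aL_T(\mathbf u)+cV+\frac{a}{a-1}\cdot\frac{U^2dT}{c}. \tag{8}
$$
Optimizing gives $F(L,2\sqrt d\,W)$. When $L\ge d^2W$, its excess is at most $5(dLW^2)^{1/3}$ by (1). ∎

The lower bound is proved in App. A.4. Frequent small inputs force the learner to keep a large weight on one coordinate. Rare unit inputs with label zero, arriving at random times, combine that coordinate with a drifting one. On those rounds the large weight acts as a label that can be of order $U$. An improper learner can recognize such an input and predict zero, but a proper learner has already committed to its weights.

**Corollary 9.** *Let $d\ge2$, $T\ge32$ and $1\le U\le\sqrt{TV}$. Against comparators with $u_1=0$, norm at most $U$ and drift at most $V$, the min-max regret of proper algorithms is*
$$
\asymp\ T\min\{1,\ (U^2\nu)^{1/4},\ (dU^2\nu)^{1/3}\}.
$$
*With no norm bound and $V\ge1/T$, it is $\asymp T\min\{1,\sqrt V,(dV^2)^{1/3}\}$.*

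*Proof.* For the lower bound take $L=T/2$ in Theorem 8, and note that $W/T=(U^2\nu)^{1/2}$. For the upper bound, the best comparator has loss at most $T$, since the zero comparator is allowed. So we may tune (7) and (8) for $L=T$, or predict zero. The last claim is the case $U=\sqrt{TV}$. ∎

For example, let $d=2$, $L=0$ and $V=1$. The min-max loss is at most $\sqrt{2T}$, while every proper algorithm can be made to lose $\Omega(T)$.

## 6 Related Work

The last-step predictor for a fixed comparator is due to Forster [6]. It coincides with the forecaster of Vovk [20] and of Azoury and Warmuth [1]. Busuttil and Kalnishkan [4] treated squared drift, and LASER was developed in [15, 16]. The idea of weighting the comparator's loss in the last-step game comes from Moroshko and Crammer [14], who used round-dependent weights in the stationary setting. Trace potentials for the Kalman recursion appear in Guo's stability analysis [7], under an excitation assumption on the inputs.

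Two exact results are closest to Theorem 4. Cesa-Bianchi, Long and Warmuth [5] found the optimal loss, as a function of the comparator's loss, for a fixed comparator and unrestricted labels. Hassibi, Sayed and Kailath [8] gave the related $H_\infty$ interpretation of gradient descent. Koolen et al. [12] derived the min-max strategy for a time series with a squared-drift penalty and no inputs. Theorem 4 allows adversarial inputs and separate budgets for loss and drift. Its adversary uses the classical time-series model behind exponential smoothing [17], driven by random signs.

Much recent work measures drift by the path length $P=\sum_t\|u_{t+1}-u_t\|\le\sqrt{TV}$. Baby and Wang [2, 3] obtained the rate $T^{1/3}P^{2/3}$, and Zhang, Zhao and Sugiyama [21] improved its dependence on $d$. Li et al. [13] showed that the min-max regret of proper exp-concave learning is $d+\min\{d^{1/3}T^{1/3}P^{2/3},\sqrt{TP},T\}$, up to logarithms. Their matching bounds hold for $T\gtrsim d^2$ and fixed diameter, gradient bound and curvature. For constant $U$, their result already gives the upper bound of Corollary 9, up to logarithms and an additive $d$. It does not determine the optimal dependence on $U$ or $L$, or the leading constant. As in their lower bound, App. A.4 hides signs in a chosen number of coordinates and redraws them in blocks.

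Among bounds that depend on $L$, those of Herbster and Warmuth [9] give an excess growing as $\sqrt L$. So do those of Jacobsen and Cutkosky [10], for a loss-based measure of variability. Theorem 8 shows that, below the trivial cap, projected gradient descent has the optimal order among proper algorithms while $L\le d^2W$. Beyond that point the optimal growth is $L^{1/3}$.

In the statistical setting without drift, Shamir [18] showed that linear predictors must pay for the comparator's squared norm. Vaškevičius and Zhivotovskiy [19] separated constrained least squares from non-linear predictors. We borrow from this line of work the idea of mixing common small inputs with rare large ones.

## 7 Summary and Conclusions

We determined the min-max loss of regression under squared drift as a function of both the comparator's loss and its drift. A weighted last-step algorithm attains it, and LASER attains the corresponding regret, up to a factor $1-1/d-o(1)$. Proper algorithms follow a different law: without a norm bound, a constant total drift already forces linear regret.

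The leading constant remains open in fixed dimension, and also when the excess loss is only of order $d$. For proper algorithms we determined only the order of growth, and only for $d\ge2$.

## A Proofs

### A.1 Proof of Lemma 1

Let $w'_{t+1}$ be the updated vector before any projection, and set $u_{T+1}=u_T$. Completing the square gives
$$
\|u_t-w_t\|^2_{P_t^{-1}}+a(y_t-u_t^\top x_t)^2=\|u_t-w'_{t+1}\|^2_{(P_t^+)^{-1}}+\frac{(y_t-w_t^\top x_t)^2}{\gamma_t}.
$$
The formula $\|v\|_{A^{-1}}^2=\max_h(2h^\top v-h^\top Ah)$ implies $\|v+v'\|^2_{(A+A')^{-1}}\le\|v\|^2_{A^{-1}}+\|v'\|^2_{A'^{-1}}$. Therefore
$$
\|u_{t+1}-w'_{t+1}\|^2_{P_{t+1}^{-1}}\le\|u_t-w'_{t+1}\|^2_{(P_t^+)^{-1}}+c\|u_{t+1}-u_t\|^2 .
$$
Projection can only decrease the left side. Sum over $t$ and use $\|u_1-w_1\|^2_{P_1^{-1}}=b\|u_1\|^2$. ∎

### A.2 Proof of the lower bound in Theorem 4

Zero inputs with random labels $\pm\sqrt{L/T}$ show that $\mathcal M\ge L$. So assume $R>0$ and put $\varepsilon=(300d/R)^{1/3}$. We prove
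$$
\mathcal M\ge L+(1-1/d-3\varepsilon)R ,
$$
which suffices because $3\cdot300^{1/3}<21$. We may assume $\varepsilon\le1/3$. Then
$$
\sqrt R\ge42/\varepsilon,\qquad \varepsilon R\ge2700\,d. \tag{9}
$$

**Parameters.** Let $\Lambda=L+R\le T$, and choose $\theta\in[0,1)$ with $\lambda=L/\Lambda$. Since $\Lambda\le F(L,\sqrt{dTV})$, equation (3) gives $\Lambda\le\theta\Lambda+\sqrt{dTV}\,K/z$. This also holds when $\theta=0$. Together with (2), we get
$$
V\ge\frac{z^2\Lambda^2}{dT},\qquad K\Lambda\le R\le\tfrac32K\Lambda. \tag{10}
$$
Set
$$
k=d-1,\quad n=\Big\lfloor\frac{(1-\varepsilon)\Lambda}{d}\Big\rfloor,\quad N=kn,\quad p=\Big\lfloor\frac{dT}{\Lambda}\Big\rfloor,\quad T_0=T-np .
$$
Then $n\ge1$, $T_0\ge\varepsilon T$ and $KN\le R$. Also $p\ge d$, so $p\ge\frac d{d+1}\cdot\frac{dT}\Lambda$.

**The random series.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{\pm1\}^k$. Define
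$$
m_j=K\sum_{l<j}\xi_l,\qquad g_j=\sum_{l\ge0}\theta^l\xi_{j+l},\qquad v_j=m_j+Kg_j .
$$
From $g_j=\xi_j+\theta g_{j+1}$ we get
$$
v_{j+1}-v_j=K^2g_{j+1},\qquad \xi_j-Kg_j=\theta(g_j-g_{j+1}).
$$
Expanding $k=\|g_j-\theta g_{j+1}\|^2$ gives
$$
k=\theta\|g_j-g_{j+1}\|^2+K\|g_j\|^2-\theta K\|g_{j+1}\|^2 .
$$
With $S=\sum_{j=1}^n\|g_j\|^2$, it follows that
$$
\sum_{j=1}^n\|\xi_j-Kg_j\|^2=\theta N-\theta K^2S+\theta^2K\big(\|g_{n+1}\|^2-\|g_1\|^2\big). \tag{11}
$$

Each coordinate $g_{j,i}$ has variance $\sigma^2=1/(1-\theta^2)\le1/K$. The fourth-moment formula for sums of random signs gives
$$
\operatorname{Var}(g_{j,i}^2)=2\sigma^4-\frac2{1-\theta^4}=\frac{4\theta^2\sigma^4}{1+\theta^2}.
$$
Since $\mathbb E[g_{j,i}^2\mid\xi_{j+1},\xi_{j+2},\dots]=1+\theta^2g_{j+1,i}^2$, the covariance of these squares at lag $h$ is $\theta^{2h}$ times this variance. Hence $\mathbb ES=N\sigma^2$ and $\operatorname{Var}S\le4N\theta^2\sigma^6$.

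Let $\mathcal E$ be the event that
$$
|S-N\sigma^2|\le4\theta\sigma^3\sqrt N,\qquad \|g_1\|^2+\|g_{n+1}\|^2\le8k\sigma^2,\qquad \max_{j\le n}\|m_j\|^2\le4NK^2 .
$$
By the inequalities of Chebyshev, Markov and Doob respectively, each condition fails with probability at most $1/4$. So $\Pr(\mathcal E)\ge1/4$. The adversary draws the signs conditioned on $\mathcal E$.

**The data and the comparator.** Let $\alpha^2=1-\varepsilon/4$ and $B^2=16NK^2/\varepsilon$, and let $e_1,\dots,e_d$ be the standard basis. For $i\le k$ and $j\le n$, round $T_0+(j-1)p+i$ is *active* and carries the example
$$
x=\alpha e_i-\frac{m_{j,i}}B\,e_d,\qquad y=\xi_{j,i}.
$$
On $\mathcal E$ we have $\|x\|\le1$. All other rounds have $x=0$. A fixed set of
$$
N'=\lfloor L-\lambda(N+\varepsilon R)\rfloor
$$
of them carry fresh random signs as labels, and the rest have label zero. This is possible because $N+\varepsilon R\le\Lambda$, which gives $0\le N'\le\lambda(\Lambda-N)\le T-N$.

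The comparator starts at zero. Its last coordinate rises linearly to $B$ at round $T_0+1$ and then stays there. Its coordinate $i\le k$ equals $v_{j,i}/\alpha$ on the active round $(i,j)$. That coordinate moves linearly from zero to the first of these values and between consecutive ones, and is constant after the last. On the active round $(i,j)$ the comparator predicts $v_{j,i}-m_{j,i}=Kg_{j,i}$.

**The comparator's loss.** Note that $\theta(1-K^2\sigma^2)=\lambda$ and $K^2\sigma^3\le\sqrt K$. By (11), (2) and (9), the loss on the active rounds is at most
$$
\lambda N+\theta^2\big(4\sqrt{KN}+8k\big)\le\lambda(N+\varepsilon R).
$$
The other rounds add $N'$, so $L_T(\mathbf u)\le L$.

**The comparator's drift.** A displacement $h$ made in $r$ equal steps costs $h^2/r$. Thus
$$
V_T(\mathbf u)\le\frac{K^4S}{\alpha^2p}+\frac{K^2\|g_1\|^2/\alpha^2+B^2}{\varepsilon T}. \tag{12}
$$
We have $K^4\sigma^2=z^2$. By (10) and (9), $4\sigma\sqrt N\le5\Lambda/\sqrt R\le\varepsilon\Lambda/8$. Therefore
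$$
K^4S\le z^2\big(N+4\sigma\sqrt N\big)\le z^2\Big(1-\frac{3\varepsilon}4\Big)\frac kd\,\Lambda .
$$
The first term of (12) is then at most
$$
\frac{1-3\varepsilon/4}{1-\varepsilon/4}\cdot\frac{k(d+1)}{d^2}\cdot\frac{z^2\Lambda^2}{dT}\le\Big(1-\frac\varepsilon2\Big)V .
$$
The numerator of the second term is at most $9kK+16KR/\varepsilon\le17KR/\varepsilon$. By (10) and $z^2\ge K^3/2$, we have $V\ge2KR^2/(9dT)$. So the second term is at most
$$
\frac{153\,d}{2\varepsilon^2R}\,V\le\frac\varepsilon2V .
$$
Hence $V_T(\mathbf u)\le V$, and every sequence the adversary can draw is admissible.

**The learner's loss.** Each input is a function of earlier labels. Without the conditioning, the $N+N'$ nonzero labels are independent uniform signs. With it, their joint law has KL divergence at most $\ln4$ from the uniform law.

Let $\mu_t$ be the conditional mean of such a label given the earlier labels. The chain rule and Pinsker's inequality give $\sum_t\mathbb E\mu_t^2\le2\ln4<3$. Any prediction on that round has conditional expected loss at least $1-\mu_t^2$. Therefore
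$$
\mathbb E\,L_T(\mathrm{alg})\ge N+N'-3\ge L+(1-\lambda)N-\varepsilon R-4 .
$$
Finally, $(1-\lambda)N=RN/\Lambda\ge(1-1/d-\varepsilon)R-k$, and $k+4\le\varepsilon R$ by (9). ∎

### A.3 Proof of Corollary 6

For $n$ experts, with predictions and labels in $[-1,1]$, Vovk's Aggregating Algorithm has squared loss at most that of the best expert plus $2\ln n$ [20]. We apply it to the zero predictor and to copies of Fig. 1 with predictions clipped to $[-1,1]$. The copies use $b=1/2$, every $a=1+i/T$ with $1\le i\le T^2$, and every multiple $c$ of $1/T$ in $[1/2,dT^2]$.

Fix a comparator with loss $L$ and drift $V$, and let $Z=\sqrt{dTV}$. If $F(L,Z)\ge T$, the zero predictor suffices. Otherwise $L,Z<T$ and $V<T/d$.

Rounding $a$ up to the grid, or truncating it at $T+1$, increases $aL+Z\sqrt{a/(a-1)}$ by at most $1$. For the resulting $a$, the minimizer of $cV+\frac a{a-1}\frac{dT}{4c}$ is at least $1/2$ (and infinite if $V=0$). Rounding it up to the grid, or truncating it at $dT^2$, costs at most $1$ more. Theorem 3 completes the proof. ∎

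### A.4 Proof of the lower bound in Theorem 8

**Parameters.** Put $W'=\min\{W,T\}\ge1$, $L'=\max\{L,W'\}\le T$ and $r=L'/W'$. Set
$$
k=\min\{d-1,\lfloor\sqrt r\rfloor\},\qquad \mu=(k/r^2)^{1/6},\qquad H=\mu^2L'=(kL'W'^2)^{1/3}.
$$
Then
$$
k\mu^2\le1,\qquad k/\mu^2\le r\le T,\qquad \mu^2H^2/k=W'^2. \tag{13}
$$
Either $\mu=1$ or $L'=L$. We have $H\ge W'$ and $k\ge\frac12\min\{d,\sqrt r\}$. So $H$ is at least a constant multiple of the rate in the theorem, and it suffices to prove $\mathcal M^{\rm pr}\ge L+2^{-22}H$.

With $\beta=2^{-12}$, define
$$
J=\Big\lceil\frac H{32kU^2}\Big\rceil,\qquad m=\Big\lfloor\frac T{8J}\Big\rfloor,\qquad q=\frac k{64\mu^2m},\qquad B^2=\frac{\beta H}{kJ}.
$$
Since $J\le T/16$, we have $T/16\le Jm\le T/8$. Using (13),
$$
q\le\frac{kJ}{4\mu^2T}\le\frac14\Big(1+\frac1{32}\Big)<\frac12,\qquad qB^2\le\frac{\beta L'}{4T}\le\frac14,\qquad B^2\le32\beta U^2 .
$$

**The comparator.** A *blank* round has $x=0$ and $y=0$. The first $1+Jm$ rounds are blank, and during them the comparator moves in equal steps from $0$ to $Be_d$.

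Then come $J$ epochs. Each draws a fresh uniform $\xi\in\{\pm1\}^k$ and begins with $m$ blank rounds, during which the comparator moves in equal steps to
$$
u=Be_d+\mu B\sum_{i\le k}\xi_ie_i .
$$
It stays there for the $m$ *live* rounds that complete the epoch. All of this takes $1+3Jm\le T/2$ rounds, and the comparator is constant afterwards.

Its squared norm is at most $2B^2\le U^2$. Its drift satisfies
$$
T\,V_T(\mathbf u)\le16B^2+64J^2k\mu^2B^2 .
$$
If $J=1$, this is at most $80B^2\le U^2\le TV$. If $J\ge2$, then $J\le H/(16kU^2)$, and by (13) it is at most $512\beta U^2+4\beta W'^2/U^2\le TV$.

**Live rounds.** Given $\xi$, each live round is drawn independently as follows.

- With probability $1/2$, set $x=\sqrt q\,e_d$ and $y=\sqrt q\,B(2-\mu^2)$.
- With probability $q$, choose $i\le k$ uniformly and a sign $\zeta$ with mean $\mu\xi_i$. Set $x=(\zeta e_i-e_d)/\sqrt2$ and $y=0$.
- Otherwise the round is blank.

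In all cases $\|x\|\le1$ and $|y|\le1$. A vector $w$ chosen before the draw has expected loss
$$
\frac q2(2-\mu^2)\big[(w_d-B)^2+(1-\mu^2)B^2\big]+\frac q{2k}\sum_{i\le k}(w_i-\mu\xi_iw_d)^2 .
$$
This is minimized at $u$, where it is at most $qB^2(1-\mu^2)$. Since
$$
(w_i-\mu\xi_iB)^2\le2(w_i-\mu\xi_iw_d)^2+2(w_d-B)^2,
$$
the expected loss of $w$ exceeds that of $u$ by at least
$$
\frac q{4k}\sum_{i\le k}(w_i-\mu\xi_iB)^2. \tag{14}
$$

**Meeting the loss budget.** If the comparator's cumulative loss ever exceeds $L/2$, we *stop*, and make all remaining live rounds blank.

If $\mu=1$, its loss is zero and we never stop. Otherwise $L'=L$, and its expected loss without stopping is at most $JmqB^2=\beta L/64$. So we stop with probability less than $1/8$. In this case a single round costs the comparator at most $2B^2\le L/2$, so its loss stays at most $L$.

At least $T/2\ge L$ rounds remain after the epochs. On them we use zero inputs, with labels in $[0,1]$ that bring the comparator's loss to exactly $L$. A proper learner suffers the same loss as the comparator on every zero input. Its expected total loss is therefore $L$ plus its expected regret on the live rounds.

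**The learner's regret.** First consider the process without stopping. Fix an epoch and a coordinate $i$, and condition on the earlier epochs, the other signs and the learner's randomness.

Let $\mathbb P_\pm$ be the law of the epoch's data when $\xi_i=\pm1$. Let $\mathbb P_0$ be the law when the signs $\zeta$ drawn for coordinate $i$ are unbiased. A sign with mean $\pm\mu$ has KL divergence at most $\mu^2$ from an unbiased sign. Hence
$$
\mathrm{KL}(\mathbb P_\pm\|\mathbb P_0)\le mq\mu^2/k=1/64 .
$$
By Pinsker's inequality and the triangle inequality, $\mathbb P_+$ and $\mathbb P_-$ are within $1/4$ in total variation. On each live round $t$, therefore, $w_{t,i}\xi_i\le0$ with probability at least $3/8$.

The stopped and unstopped processes agree until stopping. So with probability at least $1/4$, we have not stopped before round $t$ and $(w_{t,i}-\mu\xi_iB)^2\ge\mu^2B^2$. Whether we have stopped is determined before round $t$ is drawn, so (14) applies on that round. Summing over the $Jm$ live rounds, the expected regret is at least
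$$
Jm\cdot\frac q4\cdot\frac{\mu^2B^2}4=\frac{kJB^2}{1024}=2^{-22}H .\qquad∎
$$
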